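# On the solvable delay profiles of acyclic networks with memory-free nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the intermediate nodes of an acyclic network have no memory, the existence of a network code depends on the delays of the edges. In this work, we fix a network with general demands, let the delays of $m$ of its edges vary, and ask which subsets of $\mathbb N^m$ can be the set of delay profiles under which it is solvable. Solvability here means error-free communication at the full rate, with bounded decoding delay, over some finite alphabet. The intermediate nodes are memory-free and time-invariant, while the sources and sinks are finite-state. For scalar linear codes, we show that the set is always cut out by a finite union of subspaces. For arbitrary codes, the sets that occur are exactly the recursively enumerable cones. For vector linear codes, they are exactly the recursively enumerable cones that are empty or contain the all-zero profile. In particular, there is a network which is solvable precisely when the extra delay on one edge is prime, and there is a single network whose solvability is undecidable as a function of the delay of one edge.

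## I. Introduction

Coding at the intermediate nodes of a network was proposed in [1], and linear codes were shown in [2] to achieve the multicast capacity. The algebraic framework of [3] covers general demands and edges with integer delays. A list of such delays is called a *delay profile*.

There are two well-understood situations in which the delay profile is of little importance. If the nodes have unlimited memory, then delays do not change the capacity [4]. If the demands are multicast, then one code can be made to work under all delay profiles [5].

Prasad and Rajan [6] studied general demands with memory-free intermediate nodes. They compared the instantaneous version $\mathcal G_{inst}$ of a network with its unit-delay version $\mathcal G_{ud}$ under scalar linear coding. They showed that a solution for $\mathcal G_{ud}$ yields one for $\mathcal G_{inst}$, and that the converse fails, because flows that are meant to cancel may arrive at different times. Transform and alignment techniques for the same model were developed in [7].

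These results suggest considering all delay profiles of a network at once. *Which sets can be the set of delay profiles under which a network is solvable?* Since cancellation requires certain paths to have equal delays, one might expect finitely many linear equations to describe this set. We show that this is so for scalar linear codes. For more general codes, the set can be as complicated as scale invariance and computability allow.

The closest results known to us concern networks without delays. Linear codes do not always suffice there [8], and the existence of a solution is undecidable, both for vector linear codes (a consequence of [9]) and for arbitrary codes [10]. In those undecidability results the network is the input. In ours, the graph and the demands are fixed, and only the delays change.

Table I summarises the answers, with "r.e." standing for recursively enumerable.

**Table I. The set of solvable delay profiles of a fixed network**

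| Codes | Which sets occur? | Does a non-empty set always contain the all-zero profile? | Is the set always decidable? |
|---|---|---|---|
| Scalar linear | Only finite unions of subspaces, intersected with $\mathbb N^m$ (Proposition 1) | *Yes* [6] | *Yes* (Proposition 1) |
| Vector linear | Exactly the r.e. cones that are empty or contain $0$ (Corollary 3) | *Yes* (Proposition 2) | *No* (Corollary 2) |
| Arbitrary | Exactly the r.e. cones (Corollary 3) | *No* (Proposition 5) | *No* (Corollary 2) |

Our contributions are the following.

- We obtain restrictions on the set of solvable profiles for each class of codes (Propositions 1 and 2).
- We realise every r.e. cone containing $0$ by a network which has a vector linear solution inside the cone, and no solution of any kind outside it (Proposition 4).
- We realise the remaining r.e. cones using nonlinear codes (Proposition 5). This completes both characterisations (Corollary 3).
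- We show that, in an otherwise unit-delay network, the extra delays on a single edge that permit a solution can form any r.e. set (Corollaries 1 and 2).

Several of our tools have earlier sources. Forcing a group structure on the alphabet goes back to [11], [12], and our way of forcing linear maps is a variant of that in [10]. Simulating counter machines by relations in finite algebraic structures goes back to Gurevich [14]. The main new step is to make a fixed set of sinks compare the output of such a simulation with the delays of the edges.

Section II describes the model. Section III gives the restrictions, and Section IV gives the constructions. Section V contains concluding remarks. The proofs are in the appendices.

## II. Network codes under a delay profile

A network $\mathcal G$ is a finite directed acyclic multigraph with sources, intermediate nodes and sinks. The sources have no incoming edges and generate information sequences. The sinks have no outgoing edges, and each demands some of these sequences.

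Let $\mathbb N=\{0,1,2,\dots\}$. We mark $m\ge1$ edges $e_1,\dots,e_m$, possibly all the edges. For $d\in\mathbb N^m$, let $\mathcal G_d$ be the network in which $e_i$ has delay $d_i$ and the unmarked edges have no delay. Thus $\mathcal G_0=\mathcal G_{inst}$. We write $|d|=\sum_i d_i$, and denote a unit delay by $z$.

A *code* uses a finite alphabet $A$ with $|A|\ge2$. At each time $n\ge0$, every information sequence and every edge carries one symbol of $A$. An edge with delay delivers a fixed initial symbol until its first transmitted symbol arrives. Each outgoing symbol of an intermediate node is a fixed function of the symbols currently arriving at that node. The sources and sinks are finite-state machines.

A code is *feasible* if there is a $D$ such that, for all information sequences and all $n$, every sink outputs at time $n+D$ its demanded symbols of time $n$. We call $\mathcal G_d$ *solvable* if it has a feasible code. The alphabet and the code may depend on $d$.

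We distinguish two classes of linear codes.

- In a *vector linear* code, $A$ is a vector space over a finite field, all maps are linear, and all initial states and symbols are zero.
- A *scalar linear* code is one as defined in [6]. The sources use coefficients from $\mathbb F_q(z)$, and the intermediate nodes use coefficients from $\mathbb F_q$. A sink demanding $h_t$ sequences forms $h_t$ combinations of its inputs over $\mathbb F_q$. Feasibility requires that these combinations involve no undemanded sequence (*zero-interference*), and that their transfer matrix from the demanded sequences be nonsingular over $\mathbb F_q(z)$ (*invertibility*).

Let
$$\mathcal D_{sc}(\mathcal G)\subseteq\mathcal D_{vec}(\mathcal G)\subseteq\mathcal D(\mathcal G)\subseteq\mathbb N^m$$
be the sets of $d$ for which $\mathcal G_d$ has a feasible scalar linear, vector linear, or arbitrary code, respectively.

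We call $S\subseteq\mathbb N^m$ a *cone* if $d\in S\iff kd\in S$ for all $d\in\mathbb N^m$ and all integers $k\ge1$. A cone need not be convex and need not contain $0$.

## III. Restrictions on the set of solvable delay profiles

We begin with scalar linear codes.

**Proposition 1.** *For every network $\mathcal G$, the set $\mathcal D_{sc}(\mathcal G)$ is the intersection of $\mathbb N^m$ with a finite, possibly empty, union of linear subspaces of $\mathbb Q^m$.*

*Proof:* See Appendix A.

Since every subspace contains $0$, this extends Proposition 2 of [6]. For the two larger classes of codes, we have much weaker restrictions.

**Proposition 2.** *For every network $\mathcal G$, the sets $\mathcal D(\mathcal G)$ and $\mathcal D_{vec}(\mathcal G)$ are r.e. cones. If $\mathcal D_{vec}(\mathcal G)$ is non-empty, then it contains $0$.*

*Proof:* See Appendix B.

The following example indicates why vector codes can escape Proposition 1.

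**Example 1.** Let $y_0,\dots,y_\ell$ be binary sequences, where $\ell=a_1+a_2$. Suppose that a sink knows $y_{t+1}+z^{d_1}y_t$ for $0\le t<a_2$, and $y_t+z^{d_2}y_{t+1}$ for $a_2\le t<\ell$. The inputs that it cannot distinguish from zero satisfy $y_\ell=z^{a_2d_1-a_1d_2}y_0$. It can therefore compute $y_0+y_\ell$ exactly when $a_2d_1=a_1d_2$.

In a vector code, all the $y_t$ can be coordinates of one symbol. The pair $(a_1,a_2)$ is then a feature of the code, and its size is not limited by the size of the network.

## IV. Networks with a prescribed set of solvable delay profiles

We shall build a network whose codes must contain a chain like that of Example 1, with the links of the chain being the steps of an accepting computation.

### A. Specifications

It is convenient to describe the networks indirectly. A *specification* has finitely many variables $\xi=(\xi_1,\dots,\xi_h)$, among which are $x_1,w_1,\dots,x_m,w_m$. It has finitely many function symbols called *wires*, including $0$ and the variables. It also has finitely many *constraints* on wires, each of the form
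$$\chi=\phi+\psi\qquad\text{or}\qquad\chi\preceq(\phi_1,\dots,\phi_k),$$
where $\preceq$ means "is a function of". Whenever we write a sum of wires, a new wire constrained to equal that sum is understood. Finally, a specification has finitely many *tests*, written $(\phi_1,\dots,\phi_k)\Rightarrow\psi$.

A *model* consists of a finite vector space $A\ne0$ over $\mathbb F_2$ and, for each wire $\phi$, a function $\phi:A^h\to A$ with $\phi(0)=0$, such that the constraints are satisfied. The wire $0$ and the variables have their usual meanings.

The delays enter only through the tests. Fix a model and a profile $d$.

- Let $\tau_1,\dots,\tau_m$ be bijections of $A$ that fix $0$. A *trajectory* is a finitely supported sequence $\xi(n)\in A^h$, $n\in\mathbb Z$, such that
$$w_i(n)=\tau_i\big(x_i(n-d_i)\big)\quad\text{for all }i,n.$$
A test *holds* if any two trajectories that agree on $\phi_1,\dots,\phi_k$ at all times also agree on $\psi$ at all times.
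- A test is *decodable* if some finite-state machine outputs the sequence $\psi$, with a fixed delay, when it reads the sequences $\phi_1,\dots,\phi_k$ and
$$g_i=w_i+z^{d_i}x_i,\qquad1\le i\le m.$$
This is required for all sequences $\xi(n)$ that vanish for $n<0$.

The bijections $\tau_i$ account for the freedom that a code has to relabel the symbols crossing a marked edge.

**Proposition 3.** *For every specification, there is a network $\mathcal G$ with $m$ marked edges such that the following are true for every $d\in\mathbb N^m$.*

*(A) If $\mathcal G_d$ is solvable over an alphabet of size $q$, then there are a model with $|A|=q$ and bijections $\tau_i$ for which all the tests hold.*

*(B) If all the tests are decodable in some model, then $\mathcal G_d$ is solvable over the space $A$ of that model. If the wires and the decoders are linear, then the code is vector linear over $\mathbb F_2$.*

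*Proof:* See Appendix C.

The next lemma lets us use unknown linear maps in a specification.

**Lemma 1.** *Take finitely many non-commuting symbols and finitely many polynomial identities in them over $\mathbb F_2$. Take also finitely many expressions $\sum_jM_j\xi_j$, where the $M_j$ are polynomials in the symbols. Using one additional variable, one can write constraints whose models correspond exactly to the choices of linear maps on $A$ that satisfy the identities, with each given expression being a wire.*

*Proof:* See Appendix D.

### B. Cones realised by vector linear codes

The following is the main construction of this work.

**Proposition 4.** *Let $S\subseteq\mathbb N^m$ be an r.e. cone which is empty or contains $0$. Then there is a network $\mathcal G$ with $m$ marked edges such that*
$$\mathcal D_{vec}(\mathcal G)=\mathcal D(\mathcal G)=S.$$
*For every $d\in S$, the solution can be taken to be vector linear over $\mathbb F_2$.*

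*Proof:* See Appendix E.

Since the set is a cone, only the ratios of the delays matter. In a unit-delay network, however, the other edges supply a unit of time, and a single delay can be measured against it.

**Corollary 1.** *Let $K\subseteq\mathbb N$ be any r.e. set. There is a network with an edge $e$ that has the following property. If $e$ has delay $1+k$ and every other edge has delay $1$, then the network has a vector linear solution over $\mathbb F_2$ when $k\in K$, and is not solvable over any finite alphabet when $k\notin K$.*

**Corollary 2.** *There is a fixed network as in Corollary 1 for which solvability, and also vector linear solvability, is undecidable given $k$. Moreover, no computable function of $k$ bounds the minimum alphabet size over those $k$ for which this network is solvable.*

*Proof of Corollaries 1 and 2:* See Appendix F.

**Example 2.** Let $K$ be the set of primes. The resulting unit-delay network becomes solvable after $k$ forwarding nodes are inserted into $e$ if and only if $k$ is prime. The profiles under consideration lie on an affine line, which either lies in a given subspace or meets it in at most one point. By Proposition 1, scalar linear codes therefore suffice for only finitely many of these primes.

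### C. Cones realised by arbitrary codes

By Proposition 2, linear codes cannot realise a non-empty cone that omits $0$. A few AND operations remove this restriction.

**Proposition 5.** *For every r.e. cone $S\subseteq\mathbb N^m$, there is a network $\mathcal G$ with $m$ marked edges such that $\mathcal D(\mathcal G)=S$.*

*Proof:* See Appendix G.

Propositions 2, 4 and 5 together answer the question posed in Section I.

**Corollary 3.** *A set $S\subseteq\mathbb N^m$ equals $\mathcal D(\mathcal G)$ for some network $\mathcal G$ if and only if it is an r.e. cone. It equals $\mathcal D_{vec}(\mathcal G)$ for some network $\mathcal G$ if and only if it is an r.e. cone which is empty or contains $0$.*

## V. Concluding remarks

We have determined how the solvability of a network with memory-free intermediate nodes can depend on its delays. Under scalar linear coding, finitely many linear relations among the delays settle the matter. Under vector linear or arbitrary coding, a fixed network can impose any r.e. condition on their ratios.

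These results concern exact solvability, and the constructions use large alphabets and sequences that are demanded by many sinks. We do not claim that the capacity is below the full rate for profiles outside $S$. It would be interesting to describe the capacity with memory-free nodes as a function of the profile, and to find out which cones occur for multiple-unicast demands.

## Appendix A: Proof of Proposition 1

Let $\boldsymbol\mu$ denote the coefficients at the intermediate nodes and sinks, and $\boldsymbol p$ those at the sources. Give $e_i$ an indeterminate gain $z_i$. The zero-interference and invertibility conditions take the form
$$H(\boldsymbol\mu,\boldsymbol z)\,\boldsymbol p=0,\qquad g(\boldsymbol\mu,\boldsymbol z,\boldsymbol p)\ne0,\tag{1}$$
where $g$ and the entries of $H$ are integer polynomials determined by $\mathcal G$.

For each square submatrix of $H$, including the empty one, Cramer's rule gives a polynomial matrix $N$ whose columns span $\ker H$ whenever that submatrix is a largest nonsingular one. Let $\mathcal L$ be the finite list consisting of the minors of $H$ and the coefficients of all the $g(\boldsymbol\mu,\boldsymbol z,N\boldsymbol t)$, viewed as polynomials in $\boldsymbol t$. Over an infinite field, whether (1) has a solution $\boldsymbol p$ depends only on which members of $\mathcal L$ vanish at $(\boldsymbol\mu,\boldsymbol z)$.

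Let $\Lambda\subset\mathbb Z^m$ be the finite set of differences between the $\boldsymbol z$-exponents of monomials occurring in $\mathcal L$. Put
$$\Sigma_d=\{d'\in\mathbb Q^m:\ \lambda\cdot d'=0\text{ for all }\lambda\in\Lambda\text{ with }\lambda\cdot d=0\}.$$
There are finitely many such subspaces, and $d\in\Sigma_d$. It suffices to show that $d\in\mathcal D_{sc}(\mathcal G)$ and $d'\in\Sigma_d\cap\mathbb N^m$ imply $d'\in\mathcal D_{sc}(\mathcal G)$.

Let $\boldsymbol\mu$ come from a solution for $\mathcal G_d$ over $\mathbb F_q$. In each $f\in\mathcal L$, substitute $z_i=y^{d_i}z^{d'_i}$. Monomials with equal $y$-degree have equal $z$-degree. Hence the result is zero if and only if $f(\boldsymbol\mu,y^{d_1},\dots,y^{d_m})$ is zero.

Choose $\alpha\ne0$ in a finite extension $\mathbb F_Q$ so that setting $y=\alpha$ annihilates none of the non-zero results. Then (1) has a solution over $\mathbb F_Q(z)$ with $z_i=\alpha^{d_i}z^{d_i'}$. Absorbing $\alpha^{d_i}$ into the coefficients at the tail of $e_i$ gives a solution for $\mathcal G_{d'}$. ∎

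## Appendix B: Proof of Proposition 2

Given $d$, a code and $D$, the network together with a buffer for the last $D$ information symbols of each sequence is a finite automaton. Feasibility says that no decoding error is reachable, which is decidable. Enumerating the codes shows that both sets are r.e.

A solution for $\mathcal G_d$ gives one for $\mathcal G_{kd}$ by running a separate copy on each residue class of times modulo $k$. A solution for $\mathcal G_{kd}$ over $A$ gives one for $\mathcal G_d$ over $A^k$ by grouping $k$ consecutive symbols. Both operations preserve vector linearity, and both keep the intermediate nodes memory-free and time-invariant. Hence both sets are cones.

The last statement follows by the substitution used in [6]. In a vector linear solution, the encoders and decoders have rational transfer matrices, and each sink outputs $z^D$ times its demands. Substitute for $z$ a non-zero element of a finite extension field that is not a pole of any of these matrices. The delays become constant gains, which can be absorbed at the nodes. This gives a solution for $\mathcal G_0$. ∎

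## Appendix C: Proof of Proposition 3

### The network

There are $N=h+2$ *main sources* $\xi_1,\dots,\xi_h,r_1,r_2$, also numbered $1,\dots,N$, and one further source $\rho$. Each generates one sequence and has one outgoing edge, which ends at a node called its *hub*. The symbol on that edge is a *signal*.

To create a new signal with given signals as arguments, we add a node fed by their hubs, with one outgoing edge leading to a new hub. A sink receives a signal through an edge from its hub. We create the following signals.

1. For each non-empty $\mathcal I\subseteq\{1,\dots,N\}$, there is a signal $f_{\mathcal I}$ whose arguments are the sources in $\mathcal I$. For a singleton it is the source itself. Every member of $\mathcal I$ is called a *pivot* of $f_{\mathcal I}$. We write $r_3=f_{\{r_1,r_2\}}$.
2. For each wire $\phi$ and $k=1,2,3$, there is a signal $\phi^{(k)}$ with arguments $\xi_1,\dots,\xi_h,r_k$. Its pivot is $r_2$ if $k=2$, and $r_1$ otherwise. For the wire $0$ and the variables we reuse earlier signals: $0^{(k)}=r_k$, and $\xi_j^{(1)},\xi_j^{(2)},\xi_j^{(3)}$ are $f_{\{\xi_j,r_1\}},f_{\{\xi_j,r_2\}},f_{\{\xi_j,r_1,r_2\}}$.
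3. For $1\le i\le m$, there is a signal $g_i$ with arguments $x_i,w_i$. The marked edge $e_i$ joins the hub of $x_i$ to the node that computes $g_i$.

For each signal $f$ in items 1 and 2 and each of its pivots, a sink receives $f$ and all the other main sources, and demands the pivot.

To *impose* a relation $f\preceq(f_1,\dots,f_k)$ among these signals, we create a signal $\varepsilon$ with arguments $f,\rho$, and add two sinks. The first receives $\varepsilon,f_1,\dots,f_k$ and demands $\rho$. The second demands a pivot of $f$, and receives $\varepsilon$, $\rho$ and all the other main sources. We impose the following relations:

- $f_{\mathcal I\triangle\mathcal J}\preceq(f_{\mathcal I},f_{\mathcal J})$ for all $\mathcal I\ne\mathcal J$;
- $\chi^{(3)}\preceq(\phi^{(1)},\psi^{(2)})$ for each constraint $\chi=\phi+\psi$, where we include the trivial constraints $\phi=\phi+0$ and $\phi=0+\phi$ for every wire;
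- $\chi^{(1)}\preceq(r_1,\phi_1^{(1)},\dots,\phi_k^{(1)})$ for each constraint $\chi\preceq(\phi_1,\dots,\phi_k)$.

For each $i$, one sink receives $g_i,x_i$ and demands $w_i$, and another receives $g_i,w_i$ and demands $x_i$. Finally, for each test $(\phi_1,\dots,\phi_k)\Rightarrow\psi$, a sink receives
$$g_1,\dots,g_m,\quad r_1,\quad\phi_1^{(1)},\dots,\phi_k^{(1)},\quad\psi^{(2)},$$
and demands $r_2$.

### Proof of (B)

Let the sources and hubs forward their symbols. Let $f_{\mathcal I}$ be the sum of its arguments, and set
$$\phi^{(k)}=r_k+\phi(\xi),\qquad\varepsilon=f+\rho,\qquad g_i=w_i+z^{d_i}x_i.$$
All the imposed relations are true. The first sink of a relation can therefore compute $f$, and the sink of a test can compute $\psi$. Every sink then obtains its demand by subtraction. If a linear map is a function of other linear maps, then it is a linear function of them. This gives the statement about linearity.

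### Proof of (A)

Fix a feasible code over $q$ symbols. By an *input* we mean an arbitrary two-sided sequence of symbols on the source edges. The intermediate nodes turn every input into sequences of signals.

*Step 1: Removing the memory of the sources and sinks.* We first prove the following.

$(\star)$ *If two inputs differ at only finitely many times, and give a sink the same signals at all times, then they agree on the source that this sink demands.*

Let $\nu_s(n)$ be the number of words that source $s$ can emit during its first $n$ time units. Some sink demands $s$, so $\nu_s(n)\ge q^{n-D}$. Also $\nu_s(n+1)\le q\,\nu_s(n)$. Hence $\nu_s(n)/q^n$ has a positive limit. For any $\ell$ and all large $n$, we therefore have $\nu_s(n+\ell)>(q^\ell-1)\nu_s(n)$ for every $s$. Each source thus has a prefix of length $n$ that it can continue with every word of length $\ell$.

Choose $\ell$ so large that, after a shift in time, the two inputs differ only within $[n+|d|,\,n+\ell-D)$. Let the sources emit these prefixes, followed by the restriction of either input to $[n,n+\ell)$. In the two experiments, the sink receives the same symbols at all times before $n+\ell$. Before $n+|d|$ this is because the emitted symbols agree, and afterwards it follows from the hypothesis. The demanded information symbols therefore agree before time $n+\ell-D$. By causality, so do the symbols emitted by the demanded source. This proves $(\star)$.

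The argument does not depend on the symbols initially stored on the edges, and the rest of the proof uses only $(\star)$. For a sink that receives no $g_i$, applying $(\star)$ to inputs that differ at one time shows that the demanded source symbol is a function of the current received signals. In particular, every signal is a bijective function of each of its pivots when the other main sources are fixed.

*Step 2: The imposed relations are true.* The signal $f$ takes every value. The first sink shows that $\varepsilon(a,\cdot)$ is a bijection for each $a$, and the second shows that $\varepsilon(\cdot,\rho)$ is injective for each $\rho$.

Suppose that two values of the main sources agree on $f_1,\dots,f_k$, and give $f$ the values $a$ and $a'$. Fix $\rho$, and choose $\rho'$ with $\varepsilon(a',\rho')=\varepsilon(a,\rho)$. The first sink forces $\rho'=\rho$, and hence $a'=a$.

*Step 3: The signals $f_{\mathcal I}$ are sums.* We may relabel the values of any signal. Choose a symbol $0$ for each main source, and let $A$ be the alphabet of source $1$. Let $a\langle i\rangle$ denote the tuple with $a$ in position $i$ and zeros elsewhere. Label each source $i\ne1$ by $A$ so that $f_{1i}(a\langle i\rangle)=f_{1i}(a\langle1\rangle)$.

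For distinct $i,j\ne1$, the relations $f_{1ij}\preceq(f_{1i},f_j)$ and $f_{1ij}\preceq(f_{1j},f_i)$ give $f_{1ij}(a\langle i\rangle)=f_{1ij}(a\langle j\rangle)$. Then $f_{ij}\preceq(f_{1ij},f_1)$ gives $f_{ij}(a\langle i\rangle)=f_{ij}(a\langle j\rangle)$. This last equality now holds for all pairs $i,j$. It passes to every larger set $\mathcal I$ containing $i$ and $j$, since $f_{\mathcal I}\preceq(f_{ij},f_{\mathcal I\setminus\{i,j\}})$. We can therefore label $f_{\mathcal I}$ so that $f_{\mathcal I}(a\langle i\rangle)=a$ for all $i\in\mathcal I$.

Let $\emptyset\ne\mathcal J\subsetneq\mathcal I$. Since $f_{\mathcal I}\preceq(f_{\mathcal J},f_{\mathcal I\setminus\mathcal J})$, the value of $f_{\mathcal I}$ is unchanged if the entries in $\mathcal J$ are merged into the single entry $f_{\mathcal J}$, placed anywhere in $\mathcal J$, with zeros in the rest of $\mathcal J$. In particular, an entry can be moved to a position that holds $0$.

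Write $f_*=f_{\{1,\dots,N\}}$. As $N\ge3$, the value of $f_*$ on a tuple with two entries $a,b$ and zeros elsewhere does not depend on their positions. Call this value $a+b$. The operation is commutative, has identity $0$, and is cancellative. Merging three entries in two ways shows that it is associative. Thus $A$ is an abelian group. Merging also shows that each $f_{\mathcal I}$ is a restriction of $f_*$ and equals the sum of its arguments.

Finally, apply $f_{23}\preceq(f_{12},f_{13})$ to the tuples $(-a,a,a,0,\dots,0)$ and $0$. This gives $2a=0$, so $A$ is a vector space over $\mathbb F_2$.

*Step 4: The wires.* Label $\phi^{(k)}$ so that it equals $r_k$ when $\xi=0$. The reused signals are already labelled in this way. For a sum constraint, $\chi^{(3)}$ is a function of $\phi^{(1)}$ and $\psi^{(2)}$, and setting $\xi=0$ shows that this function is addition. The trivial constraints thus give
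$$\phi^{(3)}=\phi^{(1)}+r_2=r_1+\psi^{(2)}\quad\text{with }\psi=\phi.$$
Hence $\phi^{(1)}+r_1=\phi^{(2)}+r_2$ depends on neither $r_1$ nor $r_2$. Call it $\phi(\xi)$. Then $\phi(0)=0$ and $\phi^{(k)}=r_k+\phi(\xi)$, and the imposed relations say that these functions form a model.

*Step 5: The tests.* We have $g_i(n)=\gamma_i(x_i(n-d_i),w_i(n))$ for some function $\gamma_i$. Apply $(\star)$ to the two sinks that receive $g_i$ together with $x_i$ or $w_i$, changing one source symbol at one time. This shows that $\gamma_i$ is bijective in each argument. The equation $\gamma_i(a,\tau_i(a))=\gamma_i(0,0)$ therefore defines a bijection $\tau_i$ that fixes $0$.

Extend a trajectory to an input by setting $r_1(n)=0$ and $r_2(n)=\psi(\xi(n))$, and keeping $\rho$ constant. Then every $g_i$ equals the constant $\gamma_i(0,0)$, while $\psi^{(2)}=0$ and $\phi_l^{(1)}=\phi_l$. By $(\star)$, two trajectories that agree on all the $\phi_l$ agree on $r_2=\psi$. Hence the test holds. ∎

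## Appendix D: Proof of Lemma 1

Let $u$ be the additional variable. For each symbol $L$, introduce a wire $L[u]\preceq u$. To apply $L$ to a wire $\phi$ built from the other variables, introduce a wire $L[\phi]$ with
$$L[\phi]\preceq\phi,\qquad L[u]+L[\phi]\preceq u+\phi.$$
We always include the case $\phi=x_1$.

In a model, $L[u]=L(u)$ for some function $L$ with $L(0)=0$. Also $L(u)+L[\phi]=H(u+\phi)$ for some function $H$. Setting all the variables except $u$ to zero gives $H=L$. Setting $u=0$ then gives $L[\phi]=L(\phi)$. The case $\phi=x_1$ shows that $L$ is additive, and hence $\mathbb F_2$-linear. Conversely, every linear map satisfies these constraints.

Repeated application and addition produce all the required expressions. An identity $M=0$ is expressed by the constraint $Mx_1=0+0$. ∎

## Appendix E: Proof of Proposition 4

In each case we give a specification and apply Proposition 3.

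For $S=\emptyset$, use the test $0\Rightarrow x_1$, which never holds. For $S=\{0\}$, use the tests $0\Rightarrow x_i+w_i$. They are decodable when $d=0$. If $d_i>0$, the $i$th test fails on a trajectory in which $x_i$ is non-zero at exactly one time. For $m=1$, the only remaining cone is $\mathbb N$, and no test is needed.

From now on, let $m\ge2$ and $S\setminus\{0\}\ne\emptyset$.

### The machine

We use a nondeterministic machine with $s\ge m+2$ counters and finitely many rules. A configuration is a vector $c\in\mathbb N^s$. A rule $\delta$ is *enabled* if the counters in a set $\mathrm{zero}(\delta)$ vanish and those in a set $\mathrm{pos}(\delta)$ are positive. It then adds a vector $\Delta_\delta\in\{-1,0,1\}^s$ to $c$. Every counter that it decrements belongs to $\mathrm{pos}(\delta)$. We require the following.

- Counters $1,\dots,m$ are never decremented, and each rule increments at most one of them.
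- Counter $s-1$, the *flag*, belongs to $\mathrm{zero}(\delta)$ for every $\delta$.
- Counter $s$, the *clock*, is incremented by every rule.

A configuration is *accepting* if it is reachable from $0$ and its flag is positive. Its *output* is $(c_1,\dots,c_m)$.

Every r.e. subset of $\mathbb N^m$ is the set of inputs on which some register machine halts, where the instructions are increments, decrements and zero tests [13]. Hence there is a machine of our form whose set of outputs is $S\setminus\{0\}$. It guesses a vector one unit at a time, incrementing an output counter and a working copy together. It then runs the register machine on the copies, and raises the flag if that machine halts. Control states are stored in additional counters, and the first rule is the one that requires the clock to be zero.

### The specification

We use Lemma 1 with the symbols $U_k,\bar U_k,P_k$ for each counter, $O_\delta$ for each rule, and $R,B,J,E,F,X,Y,\Phi,\bar\Phi,C,C'$. Write $U_k^{-1}$ for $\bar U_k$, and put
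$$T_\delta=O_\delta\prod_kU_k^{\Delta_{\delta,k}}\prod_{k\in\mathrm{zero}(\delta)}P_k\prod_{k\in\mathrm{pos}(\delta)}(I+P_k),\qquad Q=I+P_{s-1}.$$
Informally, $U_k$ increments counter $k$, $P_k$ tests it for zero, and $O_\delta$ selects the next rule. The maps $B$ and $J$ represent the beginning and the end of a run, and $R$ selects the configurations on the run. The identities are as follows.

- **(R1)** $U_k\bar U_k=I$. Both $U_k$ and $P_k$ commute with every $O_\delta$, and with $U_l$ and $P_l$ for $l\ne k$.
- **(R2)** $RB=B$, $P_kB=B$ and $RT_\delta R=T_\delta R$. Also $P_kT_\delta R=0$ whenever $\delta$ increments counter $k$.
- **(R3)** $E^2=F^2=0$ and $EF+FE=I$. Both $E$ and $F$ commute with $R$ and with all $U_k,P_k$.
- **(R4)** $\Phi\bar\Phi=I$, $\ \Phi X=X^2\Phi$, and $XY+YX+I=CJC'$.

There are two families of tests.

**(T1)** For each $i$, we include the tests $Mx_i\Rightarrow Mw_i$, where $M=F$ or $M=E+EFL$ with $L\in\{0,I,R,U_1,P_1,\dots,U_s,P_s\}$.

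**(T2)** For each pair $1\le i<j\le m$, let $T^i$, $T^j$ and $T^0$ be the sums of $T_\delta$ over the rules that increment counter $i$, counter $j$, and neither of them, respectively. With a further variable $p_0$, we include the test
$$\big(x_i+w_j,\ \ x_i+Bp_0+T^0x_i+T^jw_i+T^ix_j\big)\ \Rightarrow\ Qx_i+Jp_0.$$

In both directions of the proof, we identify finitely supported sequences with Laurent polynomials in $z$, and use the operator
$$\Theta=T^0+z^{d_i}T^j\tau_i+z^{-d_j}T^i\tau_j^{-1}.\tag{2}$$

### Solvability implies $d\in S$

By Proposition 3(A), we have a model and bijections $\tau_i$ for which all the tests hold.

*Step 1: $J\ne0$.* Suppose that $J=0$. Then $XY+YX=I$, and so
$$X^2Y+YX^2=X(XY+YX)+(XY+YX)X=0.$$
The invertible map $\Phi$ has some finite order $n\ge1$, whence $X=\Phi^nX\Phi^{-n}=X^{2^n}$. Thus $X$ is a power of $X^2$ and commutes with $Y$. This gives $I=0$, contradicting $A\ne0$.

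*Step 2: Each $\tau_i$ is linear and commutes with $R$ and all $U_k,P_k$.* Let $V=\ker E$. By (R3), the map $(v_1,v_2)\mapsto v_1+Fv_2$ is an isomorphism from $V\oplus V$ to $A$, with inverse $a\mapsto(EFa,Ea)$. Each $L$ in (T1) acts diagonally, and
$$F(v_1,v_2)=(0,v_1),\qquad(E+EFL)(v_1,v_2)=(v_2+Lv_1,0).$$

Apply (T1) to trajectories in which $x_i$ is supported at one time. This shows that $Ma=Ma'$ implies $M\tau_i(a)=M\tau_i(a')$. The cases $M=F$ and $L=0$ give $\tau_i(v_1,v_2)=(\sigma_1(v_1),\sigma_2(v_2))$, with $\sigma_1(0)=\sigma_2(0)=0$. The case $L=I$ gives $\sigma_1(v_1)+\sigma_2(v_2)=\sigma_1(v_1+v_2)$. Hence $\sigma_1=\sigma_2=\sigma$ is additive. For the remaining $L$, comparing $(v,Lv)$ with $0$ gives $\sigma L=L\sigma$.

*Step 3: Configurations as subspaces.* Define
$$W_{k,n}=\{v\in A:\ P_kU_k^{-t}v=0\text{ for }0\le t<n,\ \ P_kU_k^{-n}v=U_k^{-n}v\},$$
$$W_c=\{v\in A:Rv=v\}\cap\bigcap_kW_{k,c_k}.$$

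For fixed $k$, the spaces $W_{k,n}$ are linearly independent. Indeed, applying $P_kU_k^{-n_0}$ to a relation $\sum_{n\ge n_0}v_n=0$ with $v_n\in W_{k,n}$ gives $v_{n_0}=0$. Grouping terms by $c_1$, then by $c_2$, and so on, shows that the $W_c$ are linearly independent. In particular, only finitely many of them are non-zero. By Step 2, every $\tau_i^{\pm1}$ preserves every $W_c$. By (R2), the image of $B$ lies in $W_0$.

We claim that $T_\delta W_c\subseteq W_{c+\Delta_\delta}$ if $\delta$ is enabled at $c$, and that $T_\delta W_c=0$ otherwise. On $W_c$, the map $P_k$ is the identity if $c_k=0$ and is zero if $c_k>0$. This settles the case where $\delta$ is not enabled.

Let $\delta$ be enabled, let $v\in W_c$, and fix $k$. By (R1), we have $T_\delta v=U_k^{\Delta_{\delta,k}}v'$ with $v'\in W_{k,c_k}$. If $\Delta_{\delta,k}$ is $0$ or $-1$, then $T_\delta v\in W_{k,c_k+\Delta_{\delta,k}}$ by the definition of these spaces. If it is $1$, the only additional requirement is $P_kT_\delta v=0$, which follows from (R2) and $Rv=v$. The same two facts give $RT_\delta v=T_\delta v$. This proves the claim.

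*Step 4: Comparing the output with the delays.* Choose $b\in A$ with $Jb\ne0$, and fix $i<j$. By Step 3 and induction on $t$,
$$\Theta^tBb=\sum_cz^{c_jd_i-c_id_j}\,y_c,\qquad y_c\in W_c,$$
where $c$ ranges over the reachable configurations with clock $t$. This vanishes for large $t$. Hence $y=\sum_{t\ge0}\Theta^tBb$ is a Laurent polynomial, and $(I+\Theta)y=Bb$.

Consider the trajectory with
$$x_i=w_j=y,\qquad w_i=z^{d_i}\tau_iy,\qquad x_j=z^{-d_j}\tau_j^{-1}y,$$
with $p_0=b$ at time $0$, and with all other entries zero. Both wires on the left of (T2) vanish on it. Comparing it with the zero trajectory gives
$$Jb=Qy=\sum_{c\text{ accepting}}z^{c_jd_i-c_id_j}\,y_c.\tag{3}$$

The left side of (3) is constant in $z$, and the $W_c$ are independent. Therefore, for accepting $c$, we have $y_c\ne0$ only if $c_jd_i=c_id_j$. Moreover, these $y_c$ are the components of $Jb$ in $\bigoplus_cW_c$, so they do not depend on the pair $(i,j)$.

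Since $Jb\ne0$, a single accepting $c$ satisfies $c_jd_i=c_id_j$ for all $i<j\le m$. Its output $a\in S\setminus\{0\}$ then satisfies $|a|\,d=|d|\,a$. As $S$ is a cone containing $0$, we conclude that $d\in S$.

For use in Appendix F, note that $\Theta^tBb\ne0$ for $0\le t\le c_s$. Each of these clock values thus has a non-zero configuration space, and so
$$c_s<\dim A=\log_2|A|.\tag{4}$$

### Every $d\in S$ has a vector linear solution

If $d\ne0$, choose an accepting run with output $a=d$. If $d=0$, choose any accepting run, and call its output $a$. In both cases $a_jd_i=a_id_j$ for all $i,j$. Let the configurations of the run be $c^0=0,c^1,\dots,c^\ell$, and let its rules be $\delta_1,\dots,\delta_\ell$.

Let $V$ be the binary vector space with basis vectors $[t,c]$, where $0\le t\le\ell$ and $c\in(\mathbb Z/(\ell+1)\mathbb Z)^s$. Define the following maps, each of which annihilates the basis vectors that are not mentioned.

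- $U_k$ adds $1$ to $c_k$ in every basis vector.
- $P_k$ fixes the basis vectors with $c_k=0$.
- $O_\delta$ sends $[t,c]$ to $[t+1,c]$ if $t<\ell$ and $\delta_{t+1}=\delta$.
- $R$ fixes the vectors $[t,c^t]$.
- $B$ fixes $[0,0]$, and $J$ sends $[0,0]$ to $[\ell,c^\ell]$.

The identities (R1) hold because the maps concerned act on different coordinates. No counter exceeds $\ell$ during the run. Hence $T_\delta[t,c^t]$ equals $[t+1,c^{t+1}]$ if $t<\ell$ and $\delta=\delta_{t+1}$, and is zero otherwise. This gives (R2).

Let these maps act diagonally on $A=V\oplus V$. Setting $E(v_1,v_2)=(v_2,0)$ and $F(v_1,v_2)=(0,v_1)$ gives (R3).

For (R4), identify the vector space $A$ with a field $\mathbb F_2(\alpha)$ of degree $n=\dim A$. Let $X$ be multiplication by $\alpha$, let $\Phi$ be squaring, and define $Y\alpha^t=t\alpha^{t-1}$ for $0\le t<n$. Then $\Phi X=X^2\Phi$. The map $XY+YX+I$ annihilates $\alpha^t$ for $t<n-1$, so its rank is at most $1$. Since $J\ne0$, it can be written as $CJC'$. We thus have a model.

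The tests (T1) are decodable, since $Mw_i=Mg_i+z^{d_i}Mx_i$. For (T2), take $\tau_i=\tau_j=I$ in (2). Then $\Theta^{\ell+1}=0$, and
$$Q(I+\Theta)^{-1}B=z^{a_jd_i-a_id_j}J=J.$$
Let $\phi_1,\phi_2$ be the two wires on the left of (T2). The decoder forms
$$\phi_2+T^jg_i+z^{-d_j}T^i(\phi_1+g_j)=(I+\Theta)x_i+Bp_0,$$
and applies $Q(I+\Theta)^{-1}$ to obtain $Qx_i+Jp_0$. All these operators are Laurent polynomials in $z$, so the decoder is linear and finite-state, with a fixed delay. Proposition 3(B) completes the proof. ∎

## Appendix F: Proof of Corollaries 1 and 2

Let $\mathcal G$ be the network constructed in Proposition 4 for the r.e. cone
$$S=\{(t,tk):t\ge1,\ k\in K\}\cup\{0\}.$$
Note that $(1,k)\in S$ if and only if $k\in K$.

Give each node $v$ an integer level $\lambda(v)$ that is zero at the sources and strictly increases along edges. Replace each edge $(v,v')$ by a path of $\lambda(v')-\lambda(v)$ unit-delay edges, using one additional edge in the case of $e_1$. Let $e$ be an edge on the path that replaces $e_2$, and give it delay $1+k$.

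The functions applied by the new nodes can be absorbed at the start of their paths. If time at node $v$ is counted from $\lambda(v)$, the new network becomes $\mathcal G_{(1,k)}$, apart from finitely many fixed start-up symbols. In a vector linear code these symbols are zero, so the solutions for $k\in K$ carry over. The proof of Proposition 3(A) does not depend on these symbols, so there is no solution for $k\notin K$. This proves Corollary 1.

Taking $K$ to be r.e. and undecidable proves the first part of Corollary 2. Suppose that a computable function bounded the minimum alphabet size for $k\in K$. By (4), it would also bound the length of some accepting run with output proportional to $(1,k)$. Searching all runs up to that length would decide $K$, a contradiction. ∎

## Appendix G: Proof of Proposition 5

By Proposition 4, we may assume that $S$ is non-empty and $0\notin S$. Start with the specification for $S\cup\{0\}$ from Appendix E. Add variables $p_1,p_2,p_3$ and three wires $\beta_{ij}=\beta_{ji}$. For $\{i,j,k\}=\{1,2,3\}$, add the constraints
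$$\beta_{ij}\preceq(p_i,p_j),\qquad\beta_{ij}+\beta_{ik}\preceq(p_i,\,p_j+p_k).\tag{5}$$
Add also the constraint
$$\beta_{12}+\beta_{13}+\beta_{23}+p_1\preceq(p_1+p_2,\,p_1+p_3),\tag{6}$$
and the test
$$\big(x_2+w_1,\ \dots,\ x_m+w_{m-1},\ \ p_2+w_m,\ \ p_1,\ \ x_1+\beta_{12}\big)\Rightarrow p_2.\tag{7}$$
The earlier tests still exclude every $d\notin S\cup\{0\}$. Two cases remain.

*Case 1: $d\in S$.* Take the earlier model, fix a basis of $A$, and let $\beta_{ij}$ be the coordinatewise product $p_ip_j$. Then (5) holds. So does (6), since its left side equals $(p_1+p_2)(p_1+p_3)$.

From the $g_i$ and the first $m$ wires in (7), the decoder causally obtains $p_2(n)+x_1(n-|d|)$. It also reads $p_1(n)$ and $x_1(n)+p_1(n)p_2(n)$. Since $|d|\ge1$, it can find first $p_2(n)$ and then $x_1(n)$, storing the last $|d|$ values of $x_1$. This is the triangular inversion familiar from T-functions [15]. Thus (7) is decodable, and $\mathcal G_d$ is solvable.

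*Case 2: $d=0$.* Suppose that (7) holds for some model and some bijections $\tau_i$. Write $\beta_{ij}(a,b)$ for the value of $\beta_{ij}$ at $p_i=a$, $p_j=b$. By (5),
$$\beta_{ij}(a,b)+\beta_{ik}(a,c)=\beta_{ij}(a,b+c)+\beta_{ik}(a,0).$$
Setting $b=0$ shows that $\beta_{ij}(a,c)+\beta_{ij}(a,0)$ is the same for both choices of $j\ne i$. The full equation then shows that it is additive in $c$. In particular, $\lambda_i(c)=\beta_{ij}(0,c)$ is additive and does not depend on $j$. We can therefore write
$$\beta_{ij}(a,b)=\pi_i(a,b)+\lambda_i(b)+\lambda_j(a),$$
where $\pi_i$ is additive in its second argument.

Since $\beta_{ij}(a,b)=\beta_{ji}(b,a)$, we have $\pi_i(a,b)=\pi_j(b,a)$ for all $i\ne j$. As there are three indices, all the $\pi_i$ equal one symmetric bi-additive map $\pi$. Applying (6) to $(p_1,p_2,p_3)=(a,a,a)$ and to $0$ gives
$$\pi(a,a)=a,\tag{8}$$
because each $\lambda_i(a)$ occurs twice.

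For $a,b\in A$, consider the trajectory supported at time $0$ that is defined by $p_1=a$, $p_2=w_m=b$, $x_i=\tau_i^{-1}(w_i)$, and $w_{i-1}=x_i$ for $i\ge2$, with the other variables zero. Here $x_1=\kappa(b)$ for some function $\kappa$. Put $\eta=\kappa+\lambda_1$. The test (7) implies that, for every $a$, the map $b\mapsto\pi(a,b)+\eta(b)$ is injective, and hence bijective. The equation $\pi(a,b)=\eta(b)$ therefore has exactly $|A|$ solutions $(a,b)$, which is an even number.

For fixed $b$, the number of solutions $a$ is odd exactly when the linear map $\pi(\cdot,b)$ is invertible, whatever the right side may be. Hence the equation $\pi(a,b)=0$ also has an even number of solutions. However, exchanging $a$ and $b$ pairs off its solutions with $a\ne b$, and by (8) its only solution with $a=b$ is $(0,0)$. The number of its solutions is thus odd, a contradiction.

By Proposition 3(A), $\mathcal G_0$ is not solvable. Therefore $\mathcal D(\mathcal G)=S$. ∎
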